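\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Limits of the Combined-Node Reduction for Offline Age Minimization in Energy Harvesting Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arafa and Ulukus showed that, for offline minimization of the age of information, an energy harvesting source and its relay can be replaced by one combined node. We determine how far this reduction extends when updates have a choice of routes. We study acyclic networks with infinite batteries in which all routes have the same total service time. The energy of the combined node is that of the minimum cut. If it receives $N$ energy packets, the worst-case ratio of the network's optimal age to the combined node's is $(1+o(1))\sqrt{N/\ln 3}$. A simple policy meets this guarantee. Unless P${}={}$NP, no polynomial-time algorithm improves the constant, even relative to the network's own optimum. If energy arrives in bundles of $K$ packets, the worst-case ratio is $\Theta(N^{1/(K+1)})$ for fixed $K$. For routes of at most $L$ hops, it is $(1+o(1))\ln L$ as $L$ and $K/\ln L$ grow. Hence, the loss persists however finely energy can be divided.
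\end{abstract}

\section{Introduction}

A source reports status updates to a destination over a network of relays. All transmitters run on harvested energy, whose arrival times are known in advance. We must decide when to generate each update and which route to give it, so that the {\it age of information} accumulated over a session is small.

The age metric was analyzed for queues in \cite{kaul}, and for a single energy harvesting transmitter in \cite{yates,bacinoglu}. Multi-hop networks without energy harvesting are treated in \cite{bedewy,tripathi}, and \cite{liu} shows that a multi-path age problem with throughput requirements is NP-hard. Reference \cite{marasevic} gives algorithms and hardness results for routing with harvested energy under a max-min rate objective.

The closest work is that of Arafa and Ulukus \cite{au17,au19}. They prove that in a two-hop network each update should reach the relay just when it can be forwarded. The two transmitters then behave as a {\it combined node}, whose single-hop problem is convex, and the authors note that the idea extends to a chain of relays. The combined node can be defined for any network: its cumulative energy is the least cumulative energy of a cut. We ask how well it describes the network.

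The obstacle is that a maximum flow may be rerouted when capacities grow, whereas energy that has been spent cannot be recovered. Hartline and Sharp \cite{hs06,hs07} studied this effect under the name {\it incremental flow}, and gave approximation and hardness results for throughput objectives. The idea that an early path can block many later ones is theirs. Grids of crossing paths, with a hard problem placed at each crossing, come from the disjoint paths literature \cite{gvy,gkrsy}. Our upper bound for large bundles uses the exponential prices of \cite{aap,bn}, tuned as in \cite{tu}, where $(1+o(1))\ln L$ is shown to be the optimal online ratio for fractional matching in hypergraphs of rank $L$. The lower bound of \cite{tu} relies on an unknown future. Ours holds offline, for one source and one destination.

We first identify the topologies on which the reduction is exact with zero service times. Next, for {\it every} arrival sequence of the combined node, we construct a worst network having that sequence, and find its optimal zero-service-time age in closed form. Maximizing over sequences gives the factor $\sqrt{N/\ln3}$, which also turns out to be the threshold of polynomial-time approximability. Finally, we find how much of the loss remains when each harvest pays for $K$ transmissions. The asymptotic bounds also hold with positive service times, provided all routes take equally long. None of this contradicts \cite{au17,au19}, where there is only one route.

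\section{System Model and Problem Formulation}\label{sec_model}

The network is a finite directed acyclic graph with a source and a destination. A {\it route} is a path from the former to the latter, and every node lies on a route. The nodes of a route are understood to be its transmitters, so a route of $L$ hops has $L$ nodes. A {\it cut} is a set of transmitters that meets every route.

Each transmitter has an infinite battery and harvests finitely many energy packets at known times. Sending one update over one link costs the sender one packet and takes a fixed service time, which may depend on the link and may be zero. We assume that all routes have the same total service time $D$. Then all paths from the source to a node $v$ take the same time $\delta_v$. Any half-duplex or interference constraints may be imposed, provided they permit transmissions that do not overlap in time.

The age is $a(t)=t-U(t)$, where $U(t)$ is the largest generation time among the updates delivered by time $t$, and $U(t)=0$ if there are none. For a session of length $T>D$, let $A^*$ be the infimum of $\int_0^Ta(t)dt$ over all policies. Policies need not use all the energy.

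Let $T'\triangleq T-D$. A packet harvested by $v$ at time $s$ has {\it effective time} $\max\{s-\delta_v,0\}$. Let $E_v(t)$ count the packets of $v$ with effective time at most $t$.

\begin{definition}
A plan consists of times $0\le t_1\le\dots\le t_n\le T'$ and routes $P_1,\dots,P_n$ such that
\begin{align}
|\{i: t_i\le t,\ v\in P_i\}|\le E_v(t),\quad\forall v,t
\end{align}
Its cost is $\sum_{i=1}^{n+1}(t_i-t_{i-1})^2$, where $t_0\triangleq0$ and $t_{n+1}\triangleq T'$. The least cost of a plan is denoted by $Q^*$.
\end{definition}

The minimum exists, since there are finitely many feasible route sequences, each with a compact set of feasible times. The next lemma reduces the age problem to plans.

\begin{lemma}\label{lem_delay}
With $\Delta\triangleq DT-D^2/2$,
\begin{align}
\tfrac12Q^*+\Delta\le A^*\le\tfrac12Q^*+\tfrac32\Delta
\end{align}
\end{lemma}

\begin{Proof}
Given a policy, order the distinct updates delivered by time $T$ by their first delivery times, and write these as $t_i+D$. Let $P_i$ be the route of that delivery. Update $i$ was generated no later than $t_i$, and each $v\in P_i$ began sending it no later than $t_i+\delta_v$. Hence, $\{(t_i,P_i)\}$ is a plan. We have $a(t)=t$ for $t<D$, and $a(t)\ge t-t_i$ for $t_i+D\le t<t_{i+1}+D$. Integrating gives half the cost of the plan plus $DT'+D^2/2=\Delta$, which proves the lower bound.

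Conversely, take an optimal plan. Set $t_1'=t_1$ and $t_i'=\max\{t_i,t_{i-1}'+D\}$, and discard the updates with $t_i'>T'$. Generate update $i$ at $t_i'$ and forward it along $P_i$ without waiting. This respects energy causality, and no transmissions overlap. The retained times cut $[0,T']$ into pieces of lengths $y_i\le\max\{t_i-t_{i-1},D\}$, including the last piece. Thus $\sum_iy_i^2\le Q^*+DT'\le Q^*+\Delta$, and the total age is $\frac12\sum_iy_i^2+\Delta$.
\end{Proof}

We now define the combined node. Let
\begin{align}
F(t)\triangleq\min_{\text{cuts }C}\ \sum_{v\in C}E_v(t),\qquad N\triangleq F(T')
\end{align}
and assume $N\ge1$. By the max-flow min-cut theorem, $F(t)$ is the largest number of routes, with repetitions allowed, that use each node $v$ at most $E_v(t)$ times. The combined node has a direct link of service time $D$ to the destination, and harvests at the times
\begin{align}
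s_k\triangleq\min\{t\ge0:F(t)\ge k\},\quad1\le k\le N
\end{align}
For two hops, these are the parameters of \cite[Theorem 3]{au17}, up to a shift of the clock. Let $A_c$ and $Q_c$ be the values of $A^*$ and $Q^*$ for the combined node. Since spare packets can be spent at time $T'$ without changing the cost,
\begin{align}\label{opt_c}
Q_c=\min_{\bm t}\quad&\sum_{k=1}^{N+1}(t_k-t_{k-1})^2\nonumber\\
\mbox{s.t.}\quad&s_k\le t_k\le t_{k+1},\quad1\le k\le N
\end{align}
with $t_0=0$ and $t_{N+1}=T'$. This problem is solved in \cite{bacinoglu,au17}. Every plan of the network has $t_k\ge s_k$, so $Q^*\ge Q_c$. Our subject is the {\it gap}
\begin{align}
\gamma\triangleq Q^*/Q_c
\end{align}

If $D=0$, then $\gamma=A^*/A_c$. If $D>0$, applying Lemma~\ref{lem_delay} to both systems gives
\begin{align}\label{eq_transfer}
A^*/A_c\le\max\{\gamma,3/2\}
\end{align}
Lower bounds transfer as well. Given any acyclic network, place each node in the layer given by its longest distance from the source. Subdivide the links that skip layers, using relays that hold $N$ packets from the start, and give every link unit service time. Keeping the effective times, this preserves $F$, $Q^*$ and the largest number of hops. Now multiply $T'$ and all effective times by $\lambda$. The costs grow as $\lambda^2$ and $\Delta$ grows linearly, so $A^*/A_c\to\gamma$ as $\lambda\to\infty$.

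We therefore work with plans from now on, and all times are effective times. We often use the fact that an interval of length $x$ with at most $n$ updates in its interior contributes at least $x^2/(n+1)$ to the cost. Such contributions add over disjoint intervals, since inserting a breakpoint never increases the cost.

\section{Building Block:\\The Best and the Worst Networks}

In this section and the next, we scale time so that $T'=1$. Call a route or a cut {\it minimal} if its node set is minimal under inclusion. The first theorem says when the reduction is exact. Its condition is the classical one for read-once functions \cite{klnsw}, and its sufficiency part is the familiar success of greedy routing on series-parallel networks \cite{bbt}.

\begin{theorem}\label{thm_exact}
A network has $\gamma=1$ for all energy arrivals if and only if every minimal route meets every minimal cut in exactly one node.
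\end{theorem}

\begin{Proof}
Assume the condition, and let $\{t_k\}$ solve (\ref{opt_c}). Suppose that $k-1$ updates have been sent on minimal routes. At time $t_k$, every minimal cut still holds at least $F(t_k)-(k-1)\ge1$ packets. The nodes with empty batteries thus contain no cut, so some minimal route can carry update $k$.

Now let a minimal route $P$ meet a minimal cut $C$ at least twice, and let $c=|C|$. Give each node of $P$ one packet at time $0$. At time $2/(c+1)$, raise the total to one packet for each node of $C$, and to $c$ packets for every other node. By minimality, each node of $C$ lies on a route avoiding the rest of $C$. Hence $N=c$, $s_1=0$, and $s_2=\dots=s_c=2/(c+1)$. It follows that $Q_c=1/(c+1)$, and a plan of this cost must have $c$ updates at the times $k/(c+1)$. Its first update must use all nodes of $P$, which leaves at most $c-2$ packets in $C$ for the other $c-1$ updates. Thus $Q^*>Q_c$.
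\end{Proof}

The condition holds for chains, and for two hops with any number of parallel relays. It can fail with three hops; see Section~\ref{sec_num}. The following policy is available in every network.

\begin{definition}[Single Commitment Policy]
Choose $k\le N$ and $t\in[s_k,1]$. Find $k$ routes supported by the energy harvested up to time $t$. Use them at the times $t+i(1-t)/k$, $0\le i<k$, and ignore all later energy.
\end{definition}

The best such plan has cost
\begin{align}\label{eq_V}
V({\bm s})\triangleq\min_{1\le k\le N}\ \min_{s_k\le t\le1}\left\{t^2+\frac{(1-t)^2}{k}\right\}
\end{align}
The inner minimum is attained at $t=\max\{s_k,1/(k+1)\}$, so the plan is found by maximum flow computations. Although the policy looks wasteful, the next theorem shows that nothing better can be guaranteed from ${\bm s}$.

\begin{theorem}\label{thm_worst}
Let $0\le s_1\le\dots\le s_N\le1$. Among all networks and energy arrivals whose combined node harvests at the times ${\bm s}$, the largest value of $Q^*$ is exactly $V({\bm s})$.
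\end{theorem}

\begin{Proof}
We know that $Q^*\le V({\bm s})$. For equality, we build a triangular network. For $1\le i\le j\le N$, row $i$ and column $j$ contain a relay $r_{i,j}$ with one packet at time $0$, and a {\it gate} relay $g_{i,j}$ with one packet at time $s_j$. The source has $N$ packets at time $0$, and $r_{0,j}$ denotes the source for every $j$. The links are
\begin{align}
&r_{i-1,j-1}\to g_{i,j}\to r_{i,j},\quad1\le i\le j\le N\\
&r_{i,j-1}\to r_{i,j},\quad1\le i<j\le N
\end{align}
together with a link from each $r_{i,N}$, $i\ge1$, to the destination.

Let $k=|\{j:s_j\le t\}|$. The gates of row $1$ form a cut, so $F(t)\le k$. For each $j\le k$, consider the route that enters at $g_{1,j}$, moves diagonally to $r_{k-j+1,k}$, and then stays in its row. These $k$ routes share no relay, and all their nodes have energy at time $t$. Hence $F(t)=k$, and the combined node harvests at the times ${\bm s}$.

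Take a plan whose first update is at time $t$, and let $k=F(t)$. The gates beyond column $k$ are empty at that time. Thus, for some $b\le k$, the first update exhausts all of
\begin{align}
W\triangleq\{r_{b,j}:k\le j\le N\}
\end{align}
We claim that every route avoiding $W$ meets
\begin{align}\label{eq_smallcut}
\{r_{i,N}:1\le i<b\}\cup\{r_{i,k}:b<i\le k\}
\end{align}
This is clear if the route ends in a row $i<b$, and it cannot end in row $b$. Suppose it ends in a row $i>b$. Its row index starts at $1$ and grows by $0$ or $1$ per column, so it visits row $b$. Since it avoids $W$, it does so only before column $k$. In column $k$ it is therefore in one of the rows $b+1,\dots,k$, proving the claim.

The set (\ref{eq_smallcut}) harvests only $k-1$ packets. The plan thus has at most $k$ updates, and costs at least $t^2+(1-t)^2/k\ge V({\bm s})$. The empty plan costs $1\ge V({\bm s})$.
\end{Proof}

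In the triangular network, the first update makes all later growth of the minimum cut useless, whichever route it takes.

\section{General Networks:\\The Factor $\sqrt{N/\ln3}$}

\subsection{The Largest Gap}

Let $\Gamma(N)$ be the supremum of $\gamma$ over all instances whose combined node harvests $N$ packets. By Theorem~\ref{thm_worst}, $\Gamma(N)$ is the supremum of $V/Q_c$ over ${\bm s}$. The extremal arrival times are described by the function
\begin{align}
\phi(u)\triangleq\begin{cases}2u/\sqrt{27},&0\le u\le3/2\\ \sqrt{1-1/u},&u\ge3/2\end{cases}
\end{align}
Its linear part is the tangent at $3/2$ to the concave function $\sqrt{1-1/u}$. Hence, $\phi$ is increasing and concave, $\phi<1$, and $\phi(u)^2\ge1-1/u$ for all $u>0$. Substituting $v=1/u$ gives
\begin{align}
\int_0^\infty\phi'(u)^2du=\frac29+\frac14\int_0^{2/3}\frac{v^2}{1-v}dv=\frac{\ln3}{4}
\end{align}
For $\mu\ge1$, define $\sigma_k\triangleq\mu^{-1/2}\phi(k/\mu)$ and $w_k\triangleq\sigma_k-\sigma_{k-1}$. The sequence $\{w_k\}$ is positive and non-increasing, and
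\begin{align}\label{eq_w}
\frac1{\mu^2}\int_{1/\mu}^{(N+2)/\mu}\phi'(u)^2du\le\sum_{k=1}^{N+1}w_k^2\le\frac{\ln3}{4\mu^2}
\end{align}
The left inequality uses $w_k\ge\mu^{-3/2}\phi'(k/\mu)$ and the monotonicity of $\phi'$. The right one is Cauchy--Schwarz.

\begin{lemma}\label{lem_profile}
Let $N$ be sufficiently large, let $\mu=\frac12\sqrt{N\ln3}$, and let ${\bm s}$ be non-decreasing with $\sigma_k\le s_k\le\sigma_k+N^{-2}$. Then the value of (\ref{opt_c}) is at most $2/N$. Moreover, if $\beta\ge1$, $s_k\le t\le1$ and $1\le n\le\beta\max\{k,\mu\}$, then
\begin{align}\label{eq_profile}
t^2+\frac{(1-t)^2}{n}\ge\frac{(1-\mu^{-1/2})^2}{\beta\mu}
\end{align}
\end{lemma}

\begin{Proof}
Let $c=(1-\sigma_{N+1})/(N+1)$, which exceeds $N^{-2}$ for large $N$. The times $t_k=\sigma_k+ck$ are feasible in (\ref{opt_c}), and by (\ref{eq_w}) their cost is
\begin{align}
\sum_{k=1}^{N+1}w_k^2+\frac{1-\sigma_{N+1}^2}{N+1}\le\frac2N
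\end{align}
Inequality (\ref{eq_profile}) is immediate if $t\ge\mu^{-1/2}$. Otherwise, its left side is at least $\beta^{-1}(1-\mu^{-1/2})^2\left(t^2+1/\max\{k,\mu\}\right)$. The last factor is at least $1/\mu$, because $t^2\ge\sigma_k^2\ge1/\mu-1/k$.
\end{Proof}

\begin{theorem}\label{thm_gap}
$\Gamma(N)=(1+o(1))\sqrt{N/\ln3}$ as $N\to\infty$.
\end{theorem}

\begin{Proof}
Lemma~\ref{lem_profile} with $\beta=1$ and $n=k$ gives a sequence with $V/Q_c\ge(1-o(1))N/(2\mu)$. This is the lower bound.

For the upper bound, fix any ${\bm s}$, and let $m=1/V({\bm s})\ge1$. Let $\{t_k\}$ solve (\ref{opt_c}), and put $x_k=t_k-t_{k-1}$. Define $\sigma_k$ and $w_k$ with $\mu=\frac23\lceil3m/2\rceil$, so that $m\le\mu<m+1$ and $3\mu/2$ is an integer. For $k<3\mu/2$, we have $w_k=w_{k+1}$. For $3\mu/2\le k\le N$, (\ref{eq_V}) gives $1/m\le t_k^2+1/k$, and so $t_k^2\ge1/\mu-1/k=\sigma_k^2$. Summation by parts now yields
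\begin{align}
\sum_{k=1}^{N+1}w_k(x_k-w_k)=&\sum_{k=1}^N(w_k-w_{k+1})(t_k-\sigma_k)\nonumber\\
&+w_{N+1}(1-\sigma_{N+1})\ge0
\end{align}
Since $\sum_k(x_k-w_k)=1-\sigma_{N+1}\ge1-\mu^{-1/2}$, we get
\begin{align}\label{eq_Qlow}
Q_c&\ge\sum_{k=1}^{N+1}w_k^2+\sum_{k=1}^{N+1}(x_k-w_k)^2\nonumber\\
&\ge\frac1{\mu^2}\int_{1/\mu}^{(N+2)/\mu}\phi'(u)^2du+\frac{(1-\mu^{-1/2})^2}{N+1}
\end{align}

There are three cases. If $m\ge N^{3/4}$, then $Q_c\ge1/(N+1)$ gives $V/Q_c=O(N^{1/4})$. If $m\le N^{1/4}$ and $N$ is large, the range of integration contains $[1,3/2]$, so the integral is at least $2/27$. As $\mu\le2m$, we get $V/Q_c\le54m=O(N^{1/4})$. In the remaining case, (\ref{eq_Qlow}) gives, uniformly in $m$,
\begin{align}
Q_c\ge(1-o(1))\left(\frac{\ln3}{4m^2}+\frac1N\right)\ge\frac{1-o(1)}{m}\sqrt{\frac{\ln3}{N}}
\end{align}
by the inequality of arithmetic and geometric means.
\end{Proof}

\subsection{No Efficient Method Does Better}

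Since $Q_c\le Q^*$, the single commitment policy is within a factor $\Gamma(N)$ of optimal. One might hope to improve on it by using the whole topology. We show that this is not possible in the worst case. An input lists the network and the rational arrival time of every packet.

We use Zuckerman's theorem \cite{zuckerman}: for every $\delta>0$, it is NP-hard to approximate the independence number $\alpha$ of a $\nu$-vertex graph within a factor $\nu^{1-\delta}$. Hence, unless P${}={}$NP, no polynomial-time test distinguishes $\alpha\ge\nu^{0.9}$ from $\alpha\le\nu^{0.1}$. Indeed, reporting $\nu^{0.1}$ or $1$ according to its answer would approximate $\alpha$ within $\nu^{0.9}$.

\begin{theorem}\label{thm_hard}
Let $0<\epsilon<1$. Unless P${}={}$NP, no polynomial-time algorithm finds a plan of cost at most $(1-\epsilon)\sqrt{N/\ln3}\;Q^*$ on all instances with sufficiently large $N$. The same holds for approximating $A^*$ on layered networks with unit service times.
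\end{theorem}

\begin{Proof}
Let $G$ have $\nu$ vertices, with $\nu$ large, and edges $e_1,\dots,e_q$. Set $N=\lceil\nu^{0.9}\rceil$, and take $\mu$ and a rational ${\bm s}$ as in Lemma~\ref{lem_profile}. Fix a rational $\eta\in(0,\epsilon/4]$. Starting from $k_0=0$, define
\begin{align}
k_j=\min\{N,\lfloor(1+\eta)(k_{j-1}+1)\rfloor\},\quad\tau_j=s_{k_{j-1}+1}
\end{align}
until $k_J=N$. Then $J=O(\log N)$.

The source has $N$ packets at time $0$. Column $j$, $1\le j\le J$, has relays $r_{i,j}$, $1\le i\le k_j$, with one packet at time $0$. It also has relays $c_{i,j}$, $0\le i\le k_{j-1}$, with $N$ packets at time $\tau_j$. The source links to every $c_{0,j}$. The relay $c_{k_{j-1},j}$ links to $r_{i,j}$ for $k_{j-1}<i\le k_j$. Every $r_{i,J}$ links to the destination.

For $1\le i\le k_{j-1}$, we add a {\it crossing} $X_{i,j}$. It has {\it junctions} $z_0,\dots,z_q$, and a node $(u,e)$ for each edge $e$ of $G$ and each endpoint $u$ of $e$. All of these have one packet at time $0$. They are joined by the links
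\begin{align}
r_{i,j-1}\to z_0,\quad z_{l-1}\to(u,e_l)\to z_l,\quad z_q\to r_{i,j}
\end{align}
For each vertex $u$, the crossing also has a {\it lane}. This is a path from $c_{i-1,j}$ to $c_{i,j}$ through the nodes $(u,e_l)$ in increasing order of $l$, with every link subdivided by a gate that gets one packet at time $\tau_j$. We regard $r_{i,j}$, $c_{i,j}$ and $X_{i,j}$ as lying in row $i$. Ordering by column, then row, then edge index shows that the network is acyclic. Its size is polynomial in $\nu$.

First, let $\alpha\ge\nu^{0.9}$, and let $I$ be an independent set of size $N$. For $k_{j-1}<k\le k_j$, send update $k$ down column $j$ to $r_{k,j}$, always in the lane of the $k$th vertex of $I$. Continue along row $k$, choosing for each edge an endpoint outside $I$. These routes share no single-packet node, and route $k$ is usable from time $\tau_j\le s_k$. Hence $F(1)=N$, and $Q^*\le2/N$ by Lemma~\ref{lem_profile}.

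Next, let $\alpha\le\nu^{0.1}$. Take a plan with $n\ge1$ updates, the first at time $t$, and let $j$ be the largest index with $\tau_j\le t$. The first update visits some $r_{b,j}$ and then stays in row $b$, since the later lanes have empty gates. In each $X_{b,j'}$ with $j'>j$, it exhausts all junctions, and one of the two nodes of each edge. Any other update through this crossing must follow a single lane from end to end. A lane carries at most one update, and the lanes of two adjacent vertices cannot both be used. Thus, at most $\alpha$ other updates pass through each such crossing.

Every route avoiding these crossings meets
\begin{align}\label{eq_hardcut}
\{r_{i,J}:1\le i\le b\}\cup\{r_{i,j}:b<i\le k_j\}
\end{align}
To see this, take a route that misses (\ref{eq_hardcut}). It ends in a row greater than $b$. It also visits either some $r_{i,j}$ with $i\le b$, or some $c_{0,j'}$ with $j'>j$. It therefore moves from a row at most $b$ to a row greater than $b$ within some column $j'>j$. Since $b\le k_{j'-1}$, that link leaves $c_{b,j'}$, which can only be reached from $X_{b,j'}$.

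It follows that $n\le k_j+J\alpha$. Put $k=k_{j-1}+1$, so that $t\ge s_k$. Since $J\alpha=o(\mu)$, we have $n\le(1+2\eta)\max\{k,\mu\}$ for large $\nu$. By (\ref{eq_profile}), every plan costs at least
\begin{align}\label{eq_no}
\frac{1-o(1)}{(1+2\eta)\mu}
\end{align}
and this also holds for the empty plan.

In the first case, the supposed algorithm returns a cost of at most $(1-\epsilon)\sqrt{N/\ln3}\cdot2/N=(1-\epsilon)/\mu$. This is smaller than (\ref{eq_no}) by a constant factor, so the algorithm distinguishes the two cases.

For unit service times, use the transformation of Section~\ref{sec_model} with $\lambda=DN^2$. Then $\Delta\le2\lambda^2/N^2$. By Lemma~\ref{lem_delay}, the two bounds on $Q^*$ hold for $2A^*/\lambda^2$ up to factors $1+o(1)$.
\end{Proof}

\section{Energy Arriving in Bundles}

The triangular network exploits relays that a single update can exhaust. We now ask how much larger harvests help. An instance has {\it bundle size} $K$ if every $E_v(t)$ is a multiple of $K$. Our upper bounds use the following lemma, which turns a guarantee on the number of updates into one on age.

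\begin{lemma}\label{lem_thin}
Let $\rho\ge1$, and let some plan send $X(t)$ updates by time $t$. If $X(t)+1\ge(F(t)+1)/\rho$ for all $t\in[0,T']$, then $\gamma\le\rho$.
\end{lemma}

\begin{Proof}
Let $\{t_k\}$ solve (\ref{opt_c}). Let $h$ be the piecewise linear function with $h(k)=t_k$ for $0\le k\le N+1$, extended by $h=T'$ beyond $N+1$. For each $i\ge1$ with $i\rho<N+1$, we have $F(h(i\rho))\ge\lfloor i\rho\rfloor>i\rho-1$, and hence $X(h(i\rho))\ge i$. We may thus postpone the $i$th update of the given plan to time $h(i\rho)$, and discard all remaining updates. By Cauchy--Schwarz, the new plan costs
\begin{align}
\sum_{i\ge1}\big(h(i\rho)-h((i-1)\rho)\big)^2\le\rho\int_0^\infty h'(u)^2du
\end{align}
and the integral equals $Q_c$.
\end{Proof}

\subsection{Fixed Bundle Size}

Let $\Gamma_K(N)$ be the supremum of $\gamma$ over instances of bundle size $K$ whose combined node harvests at most $N$ packets. The gap remains polynomial for every fixed $K$.

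\begin{theorem}\label{thm_K}
If $R\triangleq\lfloor(N/K)^{1/(K+1)}\rfloor\ge2$, then
\begin{align}
\frac{R}{16K}\le\Gamma_K(N)\le K(R+1)
\end{align}
\end{theorem}

\begin{Proof}
For the upper bound, divide each node's energy into $K$ equal shares. Each share has minimum cut $F(t)/K$. For $1\le i\le K$, use share $i$ to send $(R+1)^i$ updates at the first time, if any, at which $F(t)/K\ge(R+1)^i$. Given $t$, let $i\ge0$ be the least integer with $F(t)/K<(R+1)^{i+1}$. Then $i\le K$, $X(t)+1\ge(R+1)^i$, and $F(t)+1\le K(R+1)^{i+1}$. Lemma~\ref{lem_thin} applies with $\rho=K(R+1)$.

For the lower bound, let $J=K+1$. Divide time into phases $[\tau_j,\tau_{j+1})$ of length $R^{j/2}$, $1\le j\le J$, with $\tau_1=0$ and $\tau_{J+1}=T'$. Take a line of relays, called {\it stores}, each linked to the next and holding $K$ packets at time $0$. The whole line is the block of level $1$. A block of level $j\le J$ is divided into $R^j$ consecutive blocks of level $j+1$, its {\it children}. Blocks of level $J+1$ are single stores.

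Each block $B$ of level $j\le J$ has two {\it hubs}, $B^-$ and $B^+$, which harvest $KR^J$ packets at time $\tau_j$. The hub $B^-$ links to the first store of each child, and the last store of each child links to $B^+$. We call these at most $2R^j$ stores the {\it ends} of $B$. If $j<J$ and the children are $B_1,\dots,B_r$, we also add the links
\begin{align}
B^-\to B_1^-,\qquad B_i^+\to B_{i+1}^-,\qquad B_r^+\to B^+
\end{align}
The hubs of level $1$ are the source and the destination. Listing $B^-$, then the children recursively, then $B^+$ shows that the network is acyclic. The source ensures $F(T')\le KR^J\le N$.

With the energy harvested by time $\tau_j$, a block $B$ of level $j$ can carry $KR^j$ updates from $B^-$ to $B^+$, namely $K$ along the stores of each child. The blocks of level $j$ are joined in series through hubs of smaller level, so $F(\tau_j)\ge KR^j$. The combined node can thus send $K(R^j-R^{j-1})\ge KR^j/2$ equally spaced updates in phase $j$, starting at $\tau_j$. Hence,
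\begin{align}\label{eq_Qc4}
Q_c\le2J/K\le4
\end{align}

Say that a route {\it crosses} $B$ if it goes from $B^-$ to $B^+$ using only stores of $B$ and hubs of blocks inside $B$. Every route crosses the block of level $1$. For a block $B$ of level $j$, we have two facts.

1) An update that crosses $B$ before time $\tau_{j+1}$ visits every store of some child. Indeed, the hubs of larger level are still empty, so it enters the line at the first store of a child, and can leave the line only at the last store of a child.

2) If $j<J$, a route that crosses $B$ and avoids its ends crosses every child. Indeed, it must go from $B^-$ to $B_1^-$, and the only links leaving a child $B_i$ and its hubs start at the last store of $B_i$ or at $B_i^+$.

Let $b_j=2K\sum_{i=1}^{j-1}R^i$, so that $b_j+1\le4KR^{j-1}$. Suppose that a plan has more than $b_j$ updates before $\tau_{j+1}$, for every $j\le J$. We construct nested blocks $B^{(j)}$ of level $j$, and nested sets $\mathcal U_j$ of updates that cross $B^{(j)}$, such that at most $b_j$ updates lie outside $\mathcal U_j$. Start with the whole line and all updates. Given $\mathcal U_j$, pick $u_j\in\mathcal U_j$ sent before $\tau_{j+1}$. By 1), it visits all stores of a child of $B^{(j)}$, which we take as $B^{(j+1)}$. If $j<J$, obtain $\mathcal U_{j+1}$ from $\mathcal U_j$ by removing the at most $2KR^j$ updates that visit an end of $B^{(j)}$. By 2), the remaining updates cross $B^{(j+1)}$.

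Each $u_j$ with $j<J$ is removed at step $j$, so $u_1,\dots,u_J$ are distinct. All $K+1$ of them visit the store $B^{(J+1)}$, which has only $K$ packets. This is a contradiction. Therefore, some phase $j$ contains at most $b_j$ updates, and $Q^*\ge R^j/(b_j+1)\ge R/(4K)$. Combining this with (\ref{eq_Qc4}) completes the proof.
\end{Proof}

\subsection{Large Bundle Size}

Let $\Lambda_K(L)$ be the supremum of $\gamma$ over instances of bundle size $K$ whose routes have at most $L$ hops, with no restriction on $N$. The next theorem shows that a logarithmic loss survives for every bundle size, and that it is the true order when bundles are large.

\begin{theorem}\label{thm_L}
For all $K\ge1$, $L\ge4$ and $\theta>0$,
\begin{align}\label{eq_L}
\ln L-2\le\Lambda_K(L)\le\Big(1+\frac1\theta\Big)K\left((1+L\theta)^{1/K}-1\right)
\end{align}
In particular, $\Lambda_K(L)=(1+o(1))\ln L$ if $L\to\infty$ and $K/\ln L\to\infty$.
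\end{theorem}

\begin{Proof}
For the lower bound, let $m=\lfloor L/2\rfloor-1$, and let $M$ be a multiple of $K$. Put $\ell_j=\lfloor m/j\rfloor$ and $S=\sum_{j=1}^m\ell_j$. Divide time into phases $[\tau_j,\tau_{j+1})$ of length $\sqrt{\ell_j}$, $1\le j\le m$, with $\tau_1=0$ and $\tau_{m+1}=T'$.

The source $v_0$ has $mM$ packets at time $0$, the relays $v_1,\dots,v_m$ have $M$ packets each at time $0$, and $v_{m+1}$ is the destination. Whenever $1\le j\le m$ and $0\le i\le m+1-j$, join $v_i$ to $v_{i+j}$ through a separate gate that harvests $M$ packets at time $\tau_j$. Routes have at most $2(m+1)\le L$ hops. In effect, the transmission range along a line grows by one in each phase.

At time $\tau_j$, the residue classes of $\{1,\dots,m\}$ modulo $j$ give $j$ routes with no common relay, so $F(\tau_j)\ge jM$. The combined node can send $M$ equally spaced updates in each phase, starting at its beginning. Thus $Q_c\le S/M$.

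An update sent in phase $j$ visits at least $\lceil(m+1)/j\rceil-1=\ell_j$ of the relays $v_1,\dots,v_m$. If a plan has $n_j$ updates in phase $j$, then $\sum_j\ell_jn_j\le mM$. By Cauchy--Schwarz, its cost is at least
\begin{align}
\sum_{j=1}^m\frac{\ell_j}{n_j+1}\ge\frac{S^2}{\sum_j\ell_j(n_j+1)}\ge\frac{S^2}{mM+S}
\end{align}
Letting $M\to\infty$ gives
\begin{align}
\Lambda_K(L)\ge\frac Sm\ge\sum_{j=1}^m\frac1j-1\ge\ln\lfloor L/2\rfloor-1
\end{align}
which is at least $\ln L-2$.

For the upper bound, let $\rho$ be the right side of (\ref{eq_L}), and let $\omega=(1+L\theta)^{1/K}$. Group each node's packets into bundles of $K$ with a common arrival time. Following \cite{aap,bn,tu}, give a bundle with $u$ used packets the price $(\omega^u-1)/(L\theta)$. At each arrival time, repeat the following step as long as possible: choose a route, and an already harvested bundle at each of its nodes, with total price less than $1$, and send an update using these bundles. An exhausted bundle has price $1$, so this produces a plan.

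Let $\Phi$ be $K$ times the sum of all prices. Using a bundle of price $p$ raises its price by $(\omega-1)(p+1/(L\theta))$. Each update therefore raises $\Phi$ by at most $K(\omega-1)(1+1/\theta)=\rho$, so $\Phi\le\rho X(t)$ at time $t$. On the other hand, there are $F(t)$ routes, with choices of harvested bundles, that involve each bundle at most $K$ times. Each has total price at least $1$, since the procedure has stopped. Hence $F(t)\le\Phi\le\rho X(t)$. As $X\le F$, this also shows $\rho\ge1$, and Lemma~\ref{lem_thin} gives $\gamma\le\rho$. The last statement follows by taking $\theta=\ln L$.
\end{Proof}

\section{Numerical Results}\label{sec_num}

We give two examples with zero service times. In the first, the source links to relays $1$ and $2$, relays $3$ and $4$ link to the destination, and the middle links are $1\to3$, $1\to4$ and $2\to4$. Let $T=6$. The source has two packets at time $0$, relays $1$ and $4$ have one each at time $0$, and relays $2$ and $3$ harvest one each at time $4$. Then ${\bm s}=[0,4]$, and the combined node updates at times $2$ and $4$, giving $A_c=6$. In the network, an update before time $4$ exhausts the cut $\{1,4\}$. The best choices are one update at time $3$, or two updates at times $4$ and $5$. Both give $A^*=9$, so four relays already produce a gap of $3/2$.

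In the second, take the triangular network with $T=1$, $N=99$, $s_1=\dots=s_5=0$ and $s_6=\dots=s_{99}=0.4$. Balancing the inter-update times gives $Q_c=0.4^2/6+0.6^2/94\approx0.0305$. Theorem~\ref{thm_worst} gives $Q^*=\min\{1/6,\ 0.4^2+0.6^2/99\}\approx0.1636$. The optimal age is about $5.4$ times that of the combined node.

\section{Conclusions}

With zero service times, an acyclic network can be replaced by its combined node for all energy arrivals exactly when every minimal route meets every minimal cut once. Among acyclic networks whose routes take equally long, the replacement can understate the optimal age by a factor asymptotic to $\sqrt{N/\ln3}$, and by no more. Unless P${}={}$NP, this is also the best factor that a polynomial-time scheduler can guarantee. Bundles of fixed size $K$ lower the exponent to $1/(K+1)$, and bundles much larger than $\ln L$ leave a worst-case factor asymptotic to $\ln L$. We have not determined the dependence on $L$ for small $K$, nor treated routes with unequal total service times.

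\end{document}
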